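# A Two-Thirds Law for the Time to Intercept Many Cooperating Evaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pursuer with unit speed must intercept $n$ cooperating evaders in $\mathbb R^d$, $d\ge2$, in an order of its choice. The evaders start at distances between 1 and 2 from the pursuer, observe it, and move in any direction with speed at most $v$, where $0<v<1$. We prove that, for fixed $v$ and large $n$, the optimal total intercept time lies between $\exp(n^{1-1/d+cv^{2/3}})$ and $\exp(n^{1-1/d+Cv^{2/3}})$, where $c,C>0$ depend only on $d$. Slow evaders thus raise the traveling salesman exponent $1-1/d$ by exactly the order $v^{2/3}$. We also prove that the upper and lower growth exponents are below one for every $v<1$, with a gap $(1-v)^{1+o(1)}$ as $v\to1$. The two-thirds law extends to a pursuer whose speed is measured in any norm, including the Manhattan norm, and to slower translating evaders that may perturb a common velocity slightly in every direction.

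## I. Introduction

A single pursuer has to intercept $n$ slower evaders, which cooperate to delay the last interception. Bajaj, Garcia and Bopardikar [1] studied this game for planar evaders that translate in a common direction and choose their speeds from an interval. Besides analyzing a prescribed order of interception, they sought a fundamental limit on how long a large team can last. When each evader keeps one of the two extreme speeds, they obtained a bound of order $\sqrt n$, as for a tour through $n$ points of a square.

This paper takes up the same question when the evaders may also vary their headings, however slightly, and may react to the pursuer. The total time is then stretched exponential in $n$, with an exponent that depends on how much the evaders can maneuver. We determine the order of that dependence.

### A. Related work

Successive pursuit has been studied for two evaders [2] and for teams [3], [4], [5], with an emphasis on optimal strategies and their computation. Chasing the evaders one after another gives the bound $e^{O(n)}$. We know of no subexponential bound in the literature for evaders that maneuver freely.

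For stationary targets, Few [6] proved that any $n$ points of the unit cube lie on a path of length $O(n^{1-1/d})$. Tours through targets with constant velocities are studied in [7], [8]. The limit in [1] combines an estimate of Few's type with the transformation of [7] for a common velocity.

Our proofs borrow ideas from outside pursuit-evasion. Benjamini, Pemantle and Peres [9] constructed random paths whose future is hard to predict. Häggström and Mossel [10] improved the construction using random drifts on many time scales, and Hoffman [11] showed that their result is optimal. Our pursuer follows a path of the Häggström–Mossel type, chosen by the method of conditional expectations [12]. Our evaders use the fact that a Lipschitz path is nearly straight at most scales, which goes back to Dorronsoro [13] and Jones [14]. We prove the version that we need. Multiscale evasion also appears in a discrete game with many pursuers and one evader [15].

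### B. Contributions

Let $T_n$ be the least total intercept time that the pursuer can guarantee against evaders of speed at most $v$. Our main result, Theorem V.1, states that for fixed $v\in(0,1)$ and large $n$,

$$n^{1-\frac1d+cv^{2/3}}\ \le\ \log T_n\ \le\ n^{1-\frac1d+Cv^{2/3}}. \tag{1}$$

Both bounds hold for every initial configuration in which the evaders are at distances between 1 and 2 from the pursuer. Both are achieved by deterministic strategies.

The power $2/3$ has an informal explanation. Suppose that the pursuer varies its velocity by about $\theta$ on each time scale. These variations add in square, so its speed limit pays for about $\theta^{-2}$ scales, a cost of $\theta^2$ per scale. The evaders can predict its course to relative accuracy $\theta$. By stepping aside, they thin out the predicted corridor by a fraction $v/\theta$ per scale. The two costs balance at $\theta=v^{1/3}$.

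The upper bound in (1) is informative for small $v$. For all $v<1$ we prove that the growth exponents of $\log T_n$ lie between $(d-1)/(d-v)$ and $1-c(1-v)/\log^2\frac{2}{1-v}$. We then transfer (1) to translating evaders whose velocity set is small and has nonempty interior. The segment of velocities in [1] has empty interior and is not covered. Adding any sufficiently small positive lateral speed to it makes the total time stretched exponential.

### C. Organization

Section II defines the game. Section III constructs the evasive strategies, and Section IV constructs the pursuit strategies. Section V combines them and treats translating evaders. Section VI lists what remains open.

## II. Problem Formulation

Fix $d\ge2$ and $v\in(0,1)$. The pursuer follows a $1$-Lipschitz path $p:[0,\infty)\to\mathbb R^d$ with $p(0)=0$. Evader $E_i$, $1\le i\le n$, follows a $v$-Lipschitz path $x_i:[0,\infty)\to\mathbb R^d$ from a given point with $1\le|x_i(0)|\le2$. It is *intercepted* at the first time that $p(t)=x_i(t)$, and it is *free* until then.

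**Definition 1 (Pursuit strategy).** A pursuit strategy maps $(x_1,\dots,x_n)$ to a path $p$ so that, for every $t$, the restriction of $p$ to $[0,t]$ depends only on the evaders' paths on $[0,t]$.

Let $T_n$ be the infimum, over pursuit strategies, of the supremum, over evader paths, of the time of the last interception. Define

$$\gamma_-=\liminf_{n\to\infty}\ \inf\frac{\log\log T_n}{\log n},\qquad \gamma_+=\limsup_{n\to\infty}\ \sup\frac{\log\log T_n}{\log n},$$

where the inner infimum and supremum are over initial configurations.

**Problem II.1 (Growth of the total intercept time).** Determine how $\gamma_-$ and $\gamma_+$ depend on $v$.

Logarithms are natural, and $B(y,r)$ is the closed ball with center $y$ and radius $r$. Positive constants $c,C,c_1,C_1,\dots$ depend only on $d$. Primed constants $c',C'$ may also depend on $v$ and on the parameter $\eta$ introduced below. Unnumbered constants may change from line to line.

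## III. Evasive Strategy

The evaders respond to a coarse record of the pursuer's path. We first show that one randomized evader is unlikely to come close to any fixed record. With many evaders, some evader then avoids each possible record. The strength of the resulting bound depends on a vector field, which we construct last.

### A. Recording the pursuer

Let $b=v/(100d)$ and $t_k=(1+b)^k-1$. *Period* $k\ge0$ is the interval $[t_k,t_{k+1}]$, of length $\ell_k=b(1+b)^k$. Let $\varepsilon$ be a negative integer power of 4. Divide period $k$ into $1/\varepsilon$ *steps* of length $h_k=\varepsilon\ell_k$, and write $t_J$ for the start of step $J$.

Fix $\eta\in(0,1/2]$. The *track* $q$ of a pursuer path $p$ starts at $q(0)=0$ and is affine on each step. For a step $[t,t+h_k]$ of period $k$, the point $q(t+h_k)$ is a point of the lattice $(2\eta h_k/\sqrt d)\,\mathbb Z^d$ nearest to $p(t)$. Ties are broken by a fixed rule. The track on a step is therefore known at the start of that step.

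**Lemma III.1 (Properties of tracks).** Every track is $(1+2\eta)$-Lipschitz and satisfies $|q-p|\le3h_k$ in period $k$. There are at most $\exp(C'M/\varepsilon)$ different tracks over the first $M$ periods.

*Proof.* The rounding error in period $k$ is at most $\eta h_k$, and step lengths do not decrease. Hence the values of $q$ at the two ends of a step differ by at most $(1+2\eta)h_k$. Both are within $(2+\eta)h_k$ of every position of the pursuer during that step. Given the first value, there are at most $C'$ lattice points available for the second. ∎

For $t$ in period $k$ and $x\in\mathbb R^d$, write

$$z=x-q(t),\qquad R=\big(|z|^2+h_k^2\big)^{1/2}.$$

Direct differentiation gives

$$\operatorname{div}\frac zR=\frac{d-1}{R}+\frac{h_k^2}{R^3}\ge\frac{d-1}R. \tag{2}$$

**Definition 2 (Flight rule).** For a fixed $\eta$, a *flight rule of gain* $\kappa>0$ assigns a vector field $u(t,x)$ to every $\varepsilon$ and every track $q$. The field is piecewise continuous in $t$ and smooth in $x$ with bounded derivatives, and $u(t,\cdot)$ depends only on $q$ up to time $t$. It must satisfy two conditions.

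- **(F1)** $|u|\le v$ and $\operatorname{div}u\ge v/(4R)$.
- **(F2)** For every $k\ge1$ there are numbers $G_J$, indexed by the steps of period $k$, with $\varepsilon\sum_Je^{-G_J}\le C'\varepsilon^\kappa$, such that every integral curve of $u$ with $|x(t_J)-q(t_J)|\le6h_k$ satisfies
$$\int_{t_{k-1}}^{t_J}\operatorname{div}u(t,x(t))\,dt\ge G_J .$$

By Liouville's formula, the flow of $u$ is a diffeomorphism whose Jacobian determinant is the exponential of the integrated divergence. Condition (F2) thus says that the flow thins out the evaders that the pursuer is about to reach.

### B. Single evader

Fix a flight rule of gain $\kappa$. Let $\zeta_0,\zeta_1,\dots$ be independent and uniform on $B(0,v)$.

> **Algorithm 1: Motion of an evader in period $k$**
> 1. Call the evader *far* if $|x(t_k)-q(t_k)|\ge10\ell_k$, and *near* otherwise.
> 2. If it is far, move with the constant velocity $\zeta_k$ throughout the period.
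> 3. If it is near, follow $\dot x=u(t,x)$ throughout the period.

The evader is *exposed* in period $k$ if $|x(t)-q(t)|\le3h_k$ at some time of that period. By Lemma III.1, only an exposed evader can be intercepted.

**Lemma III.2 (Probability of exposure).** For every fixed track and every $k$, the evader is exposed in period $k$ with probability at most $C'\varepsilon^{d-1+\kappa}$.

*Proof.* The path $x-q$ is 3-Lipschitz. An evader that is far at $t_k$ stays at least $7\ell_k$ from $q$ in period $k$, and at least $7\ell_k-3\ell_{k+1}\ge3\ell_{k+1}$ from $q$ in period $k+1$. It is exposed in neither period. Since $|x(0)|\ge1\ge10\ell_0$, there is no exposure in periods 0 and 1.

For $k\ge1$, let $D_k$ be the essential supremum of the density of $x(t_k)$. A far evader ends period $k$ at a uniform point of a ball of radius $v\ell_k$. A near evader has $R\le14\ell_k$ throughout the period, so by (F1) the flow has Jacobian at least $e^{v/56}$ at its starting point. Therefore

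$$D_1\le C'\ell_0^{-d},\qquad D_{k+1}\le C'\ell_k^{-d}+e^{-v/56}D_k .$$

Since $(\ell_{k+1}/\ell_k)^d\le e^{v/100}$, it follows that $D_k\le C'\ell_k^{-d}$ for all $k\ge1$.

Suppose that the evader is exposed during step $J$ of period $k\ge2$. Then it was near at both $t_{k-1}$ and $t_k$, so it followed $u$ on $[t_{k-1},t_J]$. Also $x(t_J)\in B(q(t_J),6h_k)$. By (F2), the preimage of this ball under the flow from $t_{k-1}$ to $t_J$ has volume at most $Ch_k^de^{-G_J}$. The probability of exposure is thus at most

$$CD_{k-1}h_k^d\sum_Je^{-G_J}\le C'\varepsilon^{d-1+\kappa}.\qquad∎$$

### C. $n$ evaders

**Lemma III.3 (From gain to intercept time).** If a flight rule of gain $\kappa$ exists, then $\log T_n\ge c'n^{1-1/(d+\kappa)}$ for all large $n$, uniformly over initial configurations.

*Proof.* Let all evaders run Algorithm 1 with independent random vectors. Put $M=\lfloor c'\varepsilon^{1-d-\kappa}\rfloor$ with $c'$ small. For a fixed track, Lemma III.2 shows that each evader is exposed during the first $M$ periods with probability at most $1/2$. These events are independent, so all evaders are exposed with probability at most $2^{-n}$.

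By Lemma III.1, there are at most $\exp(C'\varepsilon^{-d-\kappa})$ tracks over these periods. Take the smallest $\varepsilon$ for which $C'\varepsilon^{-d-\kappa}\le n/2$. Then $M\ge c'n^{1-1/(d+\kappa)}$ for large $n$. Since $e^{n/2}2^{-n}<1$, the random vectors can be fixed so that, for every track, some evader is unexposed in all $M$ periods.

With these vectors fixed, the evaders' motion in a step is determined by the pursuer's path up to the start of that step. Against any pursuit strategy, this defines a play one step at a time. Some evader in this play is free at time $t_M$. Hence $T_n\ge(1+b)^M-1$. ∎

### D. Two flight rules

The first rule moves directly away from the track.

**Lemma III.4 (Radial flight).** For every $\eta\in(0,1/2]$, the field $u=vz/R$ is a flight rule of gain $(d-1)v/(1-v+3\eta)$.

*Proof.* Condition (F1) follows from (2). Put $\nu=1-v+3\eta$, and consider an integral curve as in (F2). Whenever $|z|\ge h_k/\sqrt\eta$ on $[t_{k-1},t_J]$, we have $|z|/R\ge1-\eta$. At almost all such times,

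$$\frac{d|z|}{dt}\ge v(1-\eta)-(1+2\eta)\ge-\nu .$$

Going backward from $t_J$ gives $R\le C'h_k+\nu(t_J-t)$. Since $t_J-t_{k-1}\ge h_k/(2\varepsilon)$, inequality (2) bounds the integrated divergence from below by

$$G_J=\frac{(d-1)v}{\nu}\log\Big(1+\frac{\nu}{2C'\varepsilon}\Big).$$

These numbers satisfy (F2). ∎

For small $v$ this gain is only of order $v$. To reach $v^{2/3}$, the evaders extrapolate the track at every scale and step aside from the predicted course.

For the rest of this section, let $\eta=1/2$ and $\theta=v^{1/3}$. Tracks are then 2-Lipschitz. The *cells* of period $k$ are the half-open intervals obtained by repeatedly dividing the period into four equal parts. A cell of *generation* $g\ge0$ has length $4^{-g}\ell_k$.

For a cell $I=[s,s+4\lambda)$, let $I_1,\dots,I_4$ be its quarters in order, and put

$$w_I=\frac{q(s+\lambda)-q(s)}{\lambda},\qquad q_I(t)=q(s)+(t-s)w_I .$$

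Call $I$ *straight up to* $t$ if $|q-q_I|\le\theta\lambda$ on $[s,t]$. Call it *straight* if this inequality holds on all of $I$, and *crooked* otherwise. The next lemma is a form of the Dorronsoro–Jones estimate.

**Lemma III.5 (Total length of crooked cells).** For every cell $I^0$, the crooked cells contained in $I^0$ have total length at most $4096\,\theta^{-2}|I^0|$.

*Proof.* Let $m_I$ be the mean of $\dot q$ over $I$, and put $\delta_I^2=\sum_{i=1}^4|m_{I_i}-m_I|^2$. Then

$$\sum_{i=1}^4|m_{I_i}|^2|I_i|-|m_I|^2|I|=\tfrac14\delta_I^2|I| .$$

Since $|m_I|\le2$, telescoping gives

$$\sum_{I\subset I^0}\delta_I^2|I|\le16|I^0|. \tag{3}$$

Fix $I$. Let $\mathcal C_j(I)$ be the set of its subcells $j$ generations below it, and let $\delta^{(j)}$ be the largest $\delta_{I'}$ with $I'\in\mathcal C_j(I)$. The affine interpolants of $q$ on $\mathcal C_j(I)$ and on $\mathcal C_{j+1}(I)$ differ by at most $4^{-j}|I|\delta^{(j)}$. The interpolant for $j=0$ differs from $q_I$ by at most $|I|\delta_I$. Hence $|q-q_I|\le2|I|\sum_{j\ge0}4^{-j}\delta^{(j)}$ on $I$.

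If $I$ is crooked, then $\theta/8<\sum_j4^{-j}\delta^{(j)}$. The Cauchy–Schwarz inequality gives $\theta^2\le128\sum_j8^{-j}(\delta^{(j)})^2$, and therefore

$$\theta^2|I|\le128\sum_{j\ge0}2^{-j}\sum_{I'\in\mathcal C_j(I)}\delta_{I'}^2|I'| .$$

Sum this over the crooked cells $I\subset I^0$. Each pair $(j,I')$ occurs at most once, so (3) gives the claim. ∎

Call a cell *usable* if $\theta\lambda\ge6h_k$. The usable cells are those of generations $g<g_*$, where $g_*=\max\{0,\lfloor\log_4(\theta/(6\varepsilon))\rfloor\}$. Their quarters are unions of steps. For a step $J$, viewed as a cell, let $F(J)$ be the number of straight usable cells $I$ with $J\subset I_4$.

**Lemma III.6 (Most steps are predicted at many scales).** For $a\in(0,1]$, the steps of any period satisfy

$$\varepsilon\sum_Je^{-a\theta^2F(J)}\le2\exp\big(-a\theta^2g_*/8192\big).$$

*Proof.* Let $Q(I)$ be the total length of the crooked cells contained in $I$, divided by $4096\,\theta^{-2}|I|$. By Lemma III.5, $0\le Q(I)\le1$.

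Choose $J$ uniformly at random. For $0\le g\le g_*$, let $I^{(g)}$ be the cell of generation $g$ containing $J$. Let $F_g$ count the straight cells of generations below $g$ that contain $J$ in their last quarter. This number is determined by $I^{(g)}$. Put

$$X_g=\big(1+Q(I^{(g)})\big)e^{-a\theta^2F_g},$$

and condition on $I^{(g)}=I$, with $g<g_*$.

If $I$ is crooked, the mean of $Q$ over its quarters is $Q(I)-\theta^2/4096$. The conditional mean of $X_{g+1}$ is then at most $(1-\theta^2/8192)X_g$.

If $I$ is straight, the mean of $Q$ over its quarters is $Q(I)$. The last quarter carries at least one eighth of $\sum_i(1+Q(I_i))$, and its term is multiplied by $e^{-a\theta^2}\le1-a\theta^2/2$. The conditional mean of $X_{g+1}$ is then at most $(1-a\theta^2/16)X_g$.

Thus $\mathbb EX_{g+1}\le(1-a\theta^2/8192)\,\mathbb EX_g$. The claim follows from $X_0\le2$ and $X_{g_*}\ge e^{-a\theta^2F(J)}$. ∎

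**Lemma III.7 (Flight with sidesteps).** For every $v\in(0,1)$ there is a flight rule of gain $cv^{2/3}$.

*Proof.* *Construction.* Put $r_I=|w_I|\lambda$, and call $I$ *fast* if $r_I\ge100\,\theta\lambda$. For a fast cell, let $o_I=q_I(s+7\lambda/2)$, and choose a unit vector $e_I\perp w_I$ by a fixed rule. Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $B(0,3/4)$ and vanishes outside $B(0,1)$. Define

$$f_I(x)=\chi\Big(\frac{x-o_I}{r_I}\Big)\tanh\Big(\frac{e_I\cdot(x-o_I)}{5\theta\lambda}\Big)e_I .$$

Then $|f_I|\le1$, $f_I$ is supported in $B(o_I,r_I)$, and $\operatorname{div}f_I\ge H_I-\|\nabla\chi\|_\infty/r_I$, where

$$H_I(x)=\frac1{5\theta\lambda}\,\chi\Big(\frac{x-o_I}{r_I}\Big)\operatorname{sech}^2\Big(\frac{e_I\cdot(x-o_I)}{5\theta\lambda}\Big)\ge0 .$$

Call $I$ *active at time* $t$ if $t\in I_2$ and $I$ is usable, fast and straight up to $t$. This depends only on the track up to time $t$. With $c_0=\min\{1/6,\ 1/(48\|\nabla\chi\|_\infty)\}$, set

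$$u(t,x)=\frac v2\,\frac zR+c_0v\sum_{I\text{ active at }t}f_I(x).$$

*Condition (F1).* If $I$ is active at $t$, then $1.49\,r_I\le|q(t)-o_I|\le2.51\,r_I$ and $h_k\le r_I/600$. Hence

$$r_I/3\le R\le4r_I\quad\text{on }B(o_I,r_I). \tag{4}$$

The cells active at $t$ are nested. Let $I'\subsetneq I$ be two of them, with quarter lengths $\lambda'\le\lambda/4$. The first quarter of $I'$ ends by time $t$, and $I$ is straight up to $t$. Therefore

$$r_{I'}\le|w_I|\lambda'+2\theta\lambda\le r_I/4+r_I/50\le r_I/3 .$$

By (4), an active cell whose ball contains $x$ has $r_I\in[R/4,3R]$. There are thus at most three such cells, and each has $1/r_I\le4/R$. Together with (2), this gives $|u|\le v$ and

$$\operatorname{div}u\ge\frac v{4R}+c_0v\sum_{I\text{ active at }t}H_I. \tag{5}$$

*Condition (F2).* Consider an integral curve with $|x(t_J)-q(t_J)|\le6h_k$. Let $I$ be a straight usable cell with $J\subset I_4$. Since $v\le\theta$, for $t\in I_2$ we have

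$$|x(t)-q_I(t_J)|\le3v\lambda+6h_k+\theta\lambda\le5\theta\lambda. \tag{6}$$

If $I$ is fast, it is active throughout $I_2$. The vector $q_I(t_J)-o_I$ is orthogonal to $e_I$ and has length at most $r_I/2$. By (6), $|x(t)-o_I|\le0.55\,r_I$ and $|e_I\cdot(x(t)-o_I)|\le5\theta\lambda$. Hence $H_I(x(t))\ge\operatorname{sech}^2(1)/(5\theta\lambda)$.

If $I$ is not fast, then $|q_I(t_J)-q(t)|\le3r_I+\theta\lambda\le301\,\theta\lambda$. By (6), $R\le307\,\theta\lambda$ at $x(t)$.

In either case, (5) shows that the divergence integrated over $I_2$ is at least $av/\theta=a\theta^2$, where $a\in(0,1]$ depends only on $d$.

If $I'\subsetneq I$ both contain $J$ in their last quarters, then $I'\subset I_4$. The intervals $I_2$ belonging to different such cells are therefore disjoint, and they all lie in $[t_k,t_J]$. Since the divergence is nonnegative everywhere, we may take $G_J=a\theta^2F(J)$. Lemma III.6 and the value of $g_*$ give $\varepsilon\sum_Je^{-G_J}\le C'\varepsilon^{c\theta^2}$. ∎

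**Theorem III.8 (Lower bound on intercept time).** For every $v\in(0,1)$ and all large $n$, uniformly over initial configurations,

$$\log T_n\ge c'n^{1-\frac1d+cv^{2/3}}.$$

Moreover, $\gamma_-\ge(d-1)/(d-v)$.

*Proof.* For the first bound, apply Lemma III.3 to the rule of Lemma III.7, and use $\frac1d-\frac1{d+\kappa}=\frac\kappa{d(d+\kappa)}$. For the second, apply it to the rule of Lemma III.4 and let $\eta\to0$. Then $d+\kappa\to(d-v)/(1-v)$. ∎

## IV. Fundamental Limit

We now bound the total time against all evader paths. For bookkeeping, the pursuer regards an intercepted evader as resting at its intercept location. These modified paths are still $v$-Lipschitz.

A single evader at distance $r$ can be intercepted within time $r/(1-v)$. To do so, the pursuer repeatedly observes the evader and moves to the observed position. The successive legs have lengths at most $r,vr,v^2r,\dots$, so the two positions coincide in the limit.

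**Lemma IV.1 (From partial to total interception).** Let $\beta\in(0,1)$ and $A,K>0$. Suppose that, whenever $m\ge1$ free evaders are within distance $r$ of the pursuer, it can intercept at least $Am^\beta$ of them within time $Kr$. Then $\log T_n=O(n^{1-\beta})$, with a constant depending only on $A,K,\beta$.

*Proof.* At time $t$, all evaders are within distance $2(1+t)$ of the pursuer. Applying the hypothesis to all $m$ free evaders multiplies $1+t$ by at most $1+2K$. By concavity, it decreases $m^{1-\beta}$ by at least $(1-\beta)A$. Hence at most $n^{1-\beta}/((1-\beta)A)$ applications are needed. ∎

### A. Evaders of any speed

**Lemma IV.2 (Interception by repeated descent).** For every $v\in(0,1)$, the hypothesis of Lemma IV.1 holds with

$$\beta\ge\frac{c(1-v)}{\log^2\frac2{1-v}} .$$

This remains true if all speeds and distances are measured in an arbitrary norm.

*Proof.* Put

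$$\delta=1-v,\qquad K=24/\delta^2,\qquad j=\lceil(2/\delta)\log K\rceil,\qquad S=3(5/\delta)^{dj}.$$

We prove by induction on $k$ that, from a group of at least $S^k$ free evaders within distance $r$, the pursuer can intercept $2^k$ within time $Kr$. The case $k=0$ is the single-evader bound. For $k\ge1$, the pursuer acts as follows, stopping once $2^k$ members have been intercepted.

By the usual volume bound, the ball of radius $r$ about the pursuer is covered by at most $(5/\delta)^d$ balls of radius $\delta r/2$ centered in it. The pursuer moves to the center of the ball that holds the most members. This takes time at most $r$, after which those members are within distance $(1-\delta/2)r$. The pursuer repeats this move with the selected members and the smaller radius, making $j$ moves in all.

After time at most $2r/\delta$, at least $3S^{k-1}$ members are within distance $r/K$. At least $3S^{k-1}-2^k\ge S^{k-1}$ of them are free. By induction, the pursuer intercepts $2^{k-1}$ of these in additional time at most $r$.

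So far at most $3r/\delta$ has elapsed, and the whole original group is within distance $7r/\delta$. A second run of the same procedure yields $2^{k-1}$ further interceptions in time at most $21r/\delta^2$. This completes the induction.

Taking $k=\lfloor\log_Sm\rfloor$ gives the hypothesis with $A=1/2$ and $\beta=\log2/\log S$. ∎

### B. Slow evaders

For small $v$ we use a different recursion. The pursuer attacks every sufficiently crowded ball within reach. When there is none, it advances along a path that is hard to predict at $L\asymp v^{-2/3}$ scales. A potential function shows that a fixed fraction of its time must go to attacks.

**Lemma IV.3 (Raid).** There are $v_0,C>0$, depending only on $d$, with the following property. For each $v\le v_0$ there are $\alpha\in(d,\,d+Cv^{2/3}]$ and $A>0$ such that, if $m\ge1$ free evaders lie in $B(o,r)$ and the pursuer is within distance $r/v$ of $o$, then it can intercept at least $Am^{1/\alpha}$ of them and be back at its starting point after time exactly $4r/v$.

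We call this maneuver a *raid* on $B(o,r)$.

*Proof.* **Step 1: Parameters.** Constants $c_1\le1$ and $C_1\ge1$ will be fixed in Step 4. Put

$$L=\lfloor c_1v^{-2/3}\rfloor,\qquad\alpha=d+C_1/L,\qquad\theta=L^{-1/2},\qquad N=2^L,$$

and $a_j=\theta2^j/N$ for $0\le j<L$. Take $v_0$ so small that $L\ge\max\{256,C_1\}$. Then

$$\alpha\le d+1,\qquad a_j\le\theta/2\le1/32,\qquad vL^{3/2}\le c_1^{3/2}\le1. \tag{7}$$

Choose $m_0\ge1$ so that $(16a_0)^\alpha m\ge\sqrt m$ for $m\ge m_0$, and let $A=m_0^{-1/\alpha}$.

By translating and by rescaling space and time, assume $o=0$ and $r=1$. The pursuer goes to $0$ and then *works* for time at most $1/v$. It stops working as soon as $Am^{1/\alpha}$ of the $m$ evaders have been intercepted. It then returns, which takes at most $2/v$, and waits until time $4/v$. While it works, all $m$ evaders lie in $B(0,3)$.

We describe the work by induction on $m$. If $m\le m_0$, one interception suffices, and it takes at most $2/(1-v)\le1/v$. Let $m>m_0$. We define a strategy and suppose, for contradiction, that in some play it has not met the quota after working for time $1/v$.

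**Step 2: Smaller raids.** Let $Z=(z_1,\dots,z_m)$ be the current positions of the $m$ evaders, including the intercepted ones. A ball $B(y,a_j)$ is a *target* if $y$ is within distance $a_j/v$ of the pursuer and the ball contains at least $3(16a_j)^\alpha m$ of the $z_i$.

Fewer than $Am^{1/\alpha}\le\sqrt m\le(16a_j)^\alpha m$ of these evaders have been intercepted. A target therefore contains at least $m_j=\lceil(16a_j)^\alpha m\rceil$ free ones. By (7), $m_j\le2(16a_j)^\alpha m\le m/2$.

By induction, the pursuer can raid $m_j$ of them. This takes time $4a_j/v$ and yields at least $16a_jAm^{1/\alpha}$ new interceptions. Consequently,

$$\text{completed smaller raids of total duration at least }1/(4v)\text{ meet the quota.} \tag{8}$$

**Step 3: The path and the potential.** Let $\omega$ be the probability density proportional to $\max\{0,1-|z|\}$, and put $\omega_a(z)=a^{-d}\omega(z/a)$. Let $Y$ be uniform on $B(0,12)$. Let $\xi_{j,i}$, for $0\le j<L$ and $0\le i<N/2^j$, have density $\omega$. All these variables are independent. Define $y_0=0$ and

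$$y_{s+1}=y_s+\frac1N\Big(Y+\theta\sum_{j=0}^{L-1}\xi_{j,\lfloor s/2^j\rfloor}\Big),\qquad0\le s<N .$$

Let $\Lambda=\sum_s|y_{s+1}-y_s|$ be the length of this path. The vector $\theta\sum_j\xi_{j,\lfloor s/2^j\rfloor}$ has norm at most $\sqrt L$ and mean square at most 1. Hence

$$|y_{s+1}-y_s|\le\frac{2\sqrt L}N,\qquad\mathbb E\Lambda\le13,\qquad\mathbb E\Big|y_t-\frac tNY\Big|^2\le1. \tag{9}$$

The *variables of stage* $s$ are the $\xi_{j,i}$ with $i2^j=s$, together with $Y$ if $s=0$. The variables of stages below $s$ determine $y_0,\dots,y_s$. Let $\mathbb E_s$ denote integration over the variables of stages $s$ and later, with the earlier ones held fixed. For a fixed configuration $Z$, define

$$\rho_Z(y)=\frac1m\sum_{i=1}^m\omega_{a_0}(z_i-y),\qquad\Psi_s(Z)=\mathbb E_s\Big[\frac1N\sum_{t=s}^{N-1}\rho_Z(y_t)-\mu\Lambda\Big].$$

Here $\mu$ is defined by $26\mu=3/(8V)$, where $V$ is the volume of $B(0,12)$. We claim that

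$$\Psi_0(Z)\ge13\mu\quad\text{whenever all }z_i\in B(0,3). \tag{10}$$

Indeed, let $t\ge N/2$. The vector $W=y_t-(t/N)Y$ is independent of $Y$, and by (9) it satisfies $|W|\le2$ with probability at least $3/4$. In that event $B(z_i-W,a_0)\subset B(0,6)$, where $(t/N)Y$ has density at least $1/V$. Hence $\mathbb E\rho_Z(y_t)\ge3/(4V)$. There are $N/2$ such indices $t$, so $\Psi_0(Z)\ge26\mu-13\mu$.

The random variables serve only to define $\Psi_s$. The pursuer chooses their values deterministically, within their supports. It works by repeating the following procedure, starting each repetition with no variables chosen.

> **Algorithm 2: Sweep**
>
> For $s=0,\dots,N-1$, with the pursuer at $y_s$:
> 1. While there is a target, raid one.
> 2. Let $Z_s$ be the current configuration. Choose the variables of stage $s$ so that
> $$\Psi_{s+1}(Z_s)\ge\Psi_s(Z_s)-\rho_{Z_s}(y_s)/N. \tag{11}$$
> 3. Move straight to $y_{s+1}$ at unit speed.
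>
> Then return straight to $0$ at unit speed.

The choice in (11) is possible because the right side is the mean of the left side over the variables of stage $s$. Let $Z_N$ be the configuration on arrival at $y_N$. Let $\tau_s$ be the time that elapses between the configurations $Z_s$ and $Z_{s+1}$.

**Step 4: Loss of potential.** For $s<N$, there is no target when $Z_s$ is recorded. In particular, $B(y_s,a_0)$ is not one. Since $\alpha\le d+1$ and $a_0\le2^{-L}$,

$$\rho_{Z_s}(y_s)\le Ca_0^{\alpha-d}\le C2^{-C_1}\le\mu, \tag{12}$$

where we now fix $C_1$ large enough for the last inequality.

We next show that, for a constant $C_2$ independent of $c_1$ and $C_1$,

$$\Psi_{s+1}(Z_{s+1})\ge\Psi_{s+1}(Z_s)-C_2vL^{3/2}\tau_s. \tag{13}$$

Consider the term with index $t$, where $s<t<N$.

If $t-s\ge2$, choose $j$ with $2^{j+1}\le t-s<2^{j+2}$. Then $j+1<L$. The indices $s+1,\dots,t-1$ contain a complete block $i2^j,\dots,(i+1)2^j-1$. The variable $\xi_{j,i}$ belongs to stage $s+1$ or later, and

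$$y_t=y^*+a_j\xi_{j,i},$$

where $y^*$ is the value of $y_t$ with this variable set to zero. Fix all other variables and integrate over this one. For any $Z$, this turns $\rho_Z(y_t)$ into

$$\frac1m\sum_{l=1}^m\phi(z_l-y^*),\qquad\phi=\omega_{a_0}*\omega_{a_j}. \tag{14}$$

If $t-s=1$, then $\rho_Z(y_t)$ is already such a sum, with $j=0$, $y^*=y_t$ and $\phi=\omega_{a_0}$.

In both cases, $\phi$ is nonnegative, is supported in $B(0,a_{j+1})$, and has Lipschitz constant at most $Ca_j^{-d-1}$. By (7) and (9),

$$|y^*-y_s|\le\frac{2\sqrt L\,(t-s)}N\le4La_{j+1}\le\frac{a_{j+1}}v .$$

The ball $B(y^*,a_{j+1})$ was not a target when $Z_s$ was recorded. It therefore contains at most $3(16a_{j+1})^\alpha m\le3(32a_j)^dm$ points of $Z_s$.

When $Z_s$ is replaced by $Z_{s+1}$, only the terms of (14) belonging to these points can decrease, since the other terms were zero. Each point moves by at most $v\tau_s$. So (14) decreases by at most

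$$\frac{Cv\tau_s}{a_j}\le\frac{4Cv\tau_sN}{\theta(t-s)} .$$

This bound holds for all values of the other variables. Integrate over those not yet chosen, divide by $N$, and sum over $t$. Since $\sum_t1/(t-s)\le L$ and $1/\theta=\sqrt L$, we obtain (13). Now fix $c_1\le1$ so that $C_2c_1^{3/2}\le\mu/4$.

**Step 5: Time spent in raids.** Consider a completed sweep, and put $\tau=\sum_s\tau_s$. Combining (10)–(13) gives

$$-\mu\Lambda=\Psi_N(Z_N)\ge13\mu-\mu-\mu\tau/4 .$$

Thus $\tau\ge4\Lambda+48$. The sweep lasts at least $\tau$. Its travel outside raids, including the return to $0$, takes at most $2\Lambda\le\tau/2$. Hence only finitely many sweeps are completed during the working time $1/v$, and their travel outside raids takes at most $1/(2v)$ in total.

At most one sweep is unfinished. By (7) and (9), its travel outside raids takes at most $4\sqrt L\le1/(8v)$. At most one smaller raid is unfinished, and it has used at most $4a_{L-1}/v\le1/(8v)$.

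All the remaining time, at least $1/(4v)$, is spent in completed smaller raids. By (8) the quota is met, a contradiction. Finally, $\alpha-d=C_1/L\le Cv^{2/3}$. ∎

**Theorem IV.4 (Upper bound against all evader paths).** For $v\le v_0$, every $n\ge1$ and every initial configuration,

$$\log T_n\le C'n^{1-\frac1d+Cv^{2/3}}.$$

For every $v\in(0,1)$, $\ \gamma_+\le1-c(1-v)/\log^2\frac2{1-v}$.

*Proof.* Lemma IV.3, with $o$ at the pursuer, gives the hypothesis of Lemma IV.1 with $K=4/v$ and $\beta=1/\alpha\ge1/d-Cv^{2/3}$. The second statement follows from Lemmas IV.1 and IV.2. ∎

## V. The Two-Thirds Law and Translating Evaders

**Theorem V.1 (Two-thirds law).** For every $d\ge2$ there are $c,C>0$ with the following property. For each $v\in(0,1)$, all $n\ge n_0(d,v)$, and all initial positions with $1\le|x_i(0)|\le2$,

$$\exp\Big(n^{1-\frac1d+cv^{2/3}}\Big)\le T_n\le\exp\Big(n^{1-\frac1d+Cv^{2/3}}\Big).$$

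Moreover,

$$\frac{d-1}{d-v}\le\gamma_-\le\gamma_+\le1-\frac{c(1-v)}{\log^2\frac2{1-v}} .$$

In particular, $\gamma_\pm=1-1/d+\Theta(v^{2/3})$ as $v\to0$, and $1-\gamma_\pm=(1-v)^{1+o(1)}$ as $v\to1$.

*Proof.* Combine Theorems III.8 and IV.4. For large $n$, the factors $c'$ and $C'$ are absorbed by halving $c$ and doubling $C$. Enlarge $C$ further so that $Cv_0^{2/3}\ge1$. For $v>v_0$, the upper bound on $T_n$ then follows from $\gamma_+<1$. ∎

**Remark 1 (Constant velocities).** Evaders that keep constant velocities $u_i\in B(0,v)$ cannot obtain the excess over $1-1/d$. By [6], they can be numbered so that $\sum_i|u_{i+1}-u_i|\le Cn^{1-1/d}$. Let the pursuer wait until time $n$ and then meet their paths in this order. It meets the first by time $(n+2)/(1-v)$. Each further leg multiplies the elapsed time by at most $1+(4/n+|u_{i+1}-u_i|)/(1-v)$. The total time is at most $\exp(C'n^{1-1/d})$.

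We now return to translating evaders. Let the pursuer's velocity range over the unit ball $\mathcal K$ of any norm on $\mathbb R^d$. Let each evader's velocity range over a compact convex set $U$ in the interior of $\mathcal K$. Define $T_n$ and $\gamma_\pm$ as in Section II.

**Corollary V.2 (General velocity sets).**

1. If $U$ has nonempty interior, then $1-1/d<\gamma_-\le\gamma_+<1$.
2. Let $U=u_0+vD$, where $u_0$ is an interior point of $\mathcal K$ and $D$ is a compact convex set with $0$ in its interior. Then $\gamma_\pm=1-1/d+\Theta(v^{2/3})$ as $v\to0$, with constants depending on $\mathcal K$, $u_0$ and $D$.

*Proof.* Enlarging the pursuer's velocity set or shrinking that of the evaders cannot increase $T_n$. Rescaling time does not change $\gamma_\pm$.

For part 2, pass to the frame that moves with velocity $u_0$. There are $r_1,\dots,r_4>0$ with

$$B(0,r_1)\subset\mathcal K-u_0\subset B(0,r_2),\qquad B(0,r_3)\subset D\subset B(0,r_4).$$

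For small $v$, the exponents therefore lie between those of the Euclidean games with speed ratios $vr_3/r_2$ and $vr_4/r_1$. Theorem V.1 gives the claim.

The lower bound in part 1 follows in the same way from a small ball contained in $U$. For the upper bound, compactness gives $U\subset v\mathcal K$ for some $v<1$. Apply Lemma IV.2 in the norm of $\mathcal K$, and then Lemma IV.1. The change of norm affects only the constant that bounds the initial distances. ∎

For example, let a planar pursuer have unit speed in the Manhattan norm, and let

$$U=[-\sigma,\sigma]\times[u_{\min},u_{\max}],\qquad0<u_{\min}<u_{\max}<1 .$$

The evaders of [1] have $\sigma=0$. For every $0<\sigma<1-u_{\max}$, the corollary gives numbers $1/2<\gamma_1\le\gamma_2<1$ such that $\exp(n^{\gamma_1})\le T_n\le\exp(n^{\gamma_2})$ for all large $n$.

## VI. Conclusions and Future Work

When slower evaders can maneuver in every direction, the time to intercept all of them is stretched exponential in their number. The growth exponents exceed the traveling salesman exponent by the order $v^{2/3}$ for slow evaders, in every dimension $d\ge2$. They approach one at the rate $(1-v)^{1+o(1)}$ as the evaders' speed approaches that of the pursuer.

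We have not shown that $\gamma_-=\gamma_+$, and our constants $c$ and $C$ do not match. A logarithmic gap also remains as $v\to1$. Finally, Corollary V.2 does not say how the exponents behave when the lateral speed $\sigma$ tends to zero while the interval $[u_{\min},u_{\max}]$ stays fixed.
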